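\documentclass[10pt,twocolumn]{article}

\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\LFU}{\texttt{LFU}}
\newcommand{\LRU}{\texttt{LRU}}
\newcommand{\LeCaR}{\texttt{LeCaR}}

\begin{document}

\title{A Short Proof that LeCaR Has Linear Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The caching policy \LeCaR{} learns how often to evict the Least Recently Used (\LRU{}) item and how often the Least Frequently Used (\LFU{}) one. Ben Mazziane and Zou proved that its regret against the better of \LRU{} and \LFU{} is linear, by applying a negative-drift theorem to its weights. We give an elementary proof that does not track the weights. The trace is a round-robin over $C+1$ items, where $C\geq2$ is the cache capacity, with the first request repeated. With probability $1/2$, the first eviction erases the only counter that distinguishes the two rules, and \LeCaR{} never has a hit again. Its regret over $T$ requests is therefore at least $\frac12\lfloor (T-2)/(C+1)\rfloor$, for every learning rate, discount factor and history size.
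\end{abstract}

\noindent\textbf{Keywords:} Caching, Online learning, Regret lower bounds

\section{Introduction}

A full cache must discard an item whenever it admits a new one. \LRU{} bases this choice on recency and \LFU{} on frequency, and each beats the other on some workloads. \LeCaR{}~\cite{vietri} tries to obtain the benefits of both. It draws one of the two rules at each eviction, and lowers the weight of a rule when an item discarded by that rule is requested again. Its successor \texttt{Cacheus}~\cite{rodriguez} uses rules designed for scans and for repeated passes over a set of items.

Yusuf et al.~\cite{yusuf} studied \LeCaR{} in a bandit model, where regret is measured through delayed and decaying eviction costs. Ben Mazziane and Zou~\cite{bz} instead compared its miss count with those of \LRU{} and \LFU{}, each running its own cache. They showed that this regret is $\Omega(T)$ for every capacity $C\geq2$ and every history size, even an unbounded one~\cite[Thms.~3.1 and~3.2]{bz}.

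Their proof is the only one we know of. For $C=2$, it divides a trace into phases, lists the three ways a phase can unfold, and derives a Markov chain for the ratio of the two weights. A drift computation and the moment bound of Pemantle and Rosenthal~\cite{pr} keep this ratio in a compact interval with probability bounded away from zero, which forces extra misses. Larger caches are handled by padding the trace. This raises a question:
\begin{center}
\begin{minipage}{0.9\linewidth}
\itshape Can linear regret be proved without analyzing what \LeCaR{} learns?
\end{minipage}
\end{center}

\subsection*{Contributions}

We show that it can. The argument treats all capacities at once and relies on no outside result.

\medskip
\noindent\textbf{One eviction is enough.}
Theorem~\ref{thm:main} recovers both theorems of~\cite{bz}, with an explicit constant that does not depend on the parameters of \LeCaR{}. It needs only $C+1$ items, whereas the trace in~\cite{bz} introduces new items in every phase.

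The round-robin over $C+1$ items is the classical bad input for \LRU{} (see~\cite{st}). Paschos et al.~\cite[Prop.~1]{paschos} used it to show that \LRU{} and \LFU{} both lose to a static cache, observing that the two rules coincide on it. This agreement is also why round-robin traces are set aside in~\cite{bz}. Our observation is that one extra request can make the rules agree forever \emph{inside the cache of \LeCaR{}}, while the benchmark \LFU{} has a hit in every round. Once the rules agree, their weights are irrelevant.

\medskip
\noindent\textbf{A rate that does not vanish with $C$.}
As a complement, Theorem~\ref{thm:rate} uses a longer prefix to raise the bound to $\frac{C-1}{C+1}T-\mathcal O(C+\log T)$.

\medskip
\noindent\textbf{Outline.}
Section~\ref{s:problem} recalls the model, Section~\ref{s:proof} contains the proofs, and Section~\ref{s:conclusion} concludes.

\section{Problem Formulation}
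\label{s:problem}

We use the model of~\cite[Sec.~2]{bz}. A cache of capacity $C$ receives requests $\boldsymbol f=(f_1,\dots,f_T)$ from a catalog of $N>C$ items. Let $S_t$ be its content after step $t$. Request $t$ is a \emph{hit} if $f_t\in S_{t-1}$. Otherwise it is a \emph{miss}, and $f_t$ is inserted, after an eviction if the cache is full.

Each cached item has a counter, which is set to $1$ on insertion, incremented at each hit, and deleted on eviction. The \LRU{} rule selects the least recently requested cached item. The \LFU{} rule selects the least recently requested one among those with the smallest counter. The policies \LRU{} and \LFU{} always apply the rule of the same name. All policies start from a common content $S_0$, which may be empty, with zero counters and any recency order.

Writing $M_T^{\mathcal A}$ for the number of misses of a policy $\mathcal A$, its regret is
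\begin{equation*}
\mathcal R_T^{\mathcal A}\triangleq\sup_{\boldsymbol f}\Bigl(\mathbb E\bigl[M_T^{\mathcal A}\bigr]-\min\bigl\{M_T^{\LRU},M_T^{\LFU}\bigr\}\Bigr).
\end{equation*}
The sequence $\boldsymbol f$ is fixed in advance, so the adversary is oblivious.

\medskip
\noindent\textbf{LeCaR.}
The parameters are a learning rate $\eta>0$, a discount factor $d\in(0,1]$ and a history size $k\in\{1,2,\dots\}\cup\{\infty\}$. Each rule has a weight, initially $1$, and a history of at most $k$ items that it evicted, initially empty. Suppose that request $t$ misses. If $f_t$ appears in a history with eviction time $s$, this entry is removed and the weight of the corresponding rule is multiplied by $\exp(-\eta d^{\,t-s})$. To evict, \LeCaR{} then draws a rule with probability proportional to its weight and applies it to its own cache and counters. The evicted item enters the history of that rule, displacing the oldest entry if necessary.

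We use only two consequences of this description.
\begin{enumerate}
\item[(P1)] Every eviction follows the \LRU{} rule or the \LFU{} rule.
\item[(P2)] Until an evicted item is requested, both weights equal $1$, so the rules are drawn by independent fair coin flips.
\end{enumerate}

\section{One eviction causes linear regret}
\label{s:proof}

In the trace below, an item $a$ gets a lead of one request over all others. \LFU{} remembers this lead forever, while \LeCaR{} forgets it as soon as it evicts $a$.

\begin{theorem}\label{thm:main}
For all $N>C\geq2$, all $T\geq2$, and all $\eta$, $d$ and $k$, including $k=\infty$,
\[
\mathcal R_T^{\LeCaR}\geq\frac12\left\lfloor\frac{T-2}{C+1}\right\rfloor .
\]
In particular, $\mathcal R_T^{\LeCaR}=\Omega(T)$.
\end{theorem}

\begin{proof}
Choose distinct items $a,b_1,\dots,b_C$ such that $S_0\subseteq\{a,b_1,\dots,b_{C-1}\}$, and request the first $T$ terms of
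\begin{equation*}
a,\ (a,b_1,\dots,b_C),\ (a,b_1,\dots,b_C),\ \dots
\end{equation*}
The first $C+1$ requests cause no eviction, so \LFU{} and \LeCaR{} serve them identically. It remains to compare their hits after step $C+1$. Among these later requests, $n\triangleq\lfloor(T-2)/(C+1)\rfloor$ are for $a$.

\medskip
\noindent\textbf{Hit count of \LFU{}.}
At all times, $a$ has been requested more often than any other item. As long as it has not been evicted, its counter is thus strictly the largest. Since $C\geq2$, \LFU{} never evicts $a$, and has at least $n$ hits.

\medskip
\noindent\textbf{Hit count of \LeCaR{}.}
We use the following fact, which holds for every outcome of the draws.

\begin{claim}\label{claim}
Suppose that, from step $t$ on, the requests cycle through $C+1$ distinct items, and that $x=f_t$ has counter $1$ in the cache of \LeCaR{} after step $t$. Then \LeCaR{} misses every later request for $x$.
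\end{claim}

Each $b_j$ has counter $1$ after its first request, so all its later requests miss. The first request for $b_C$, at step $C+2$, also misses. Hence only the $n$ requests for $a$ can be hits.

Step $C+2$ is the first eviction, and $a$ is then the least recently requested item. By (P2), with probability $1/2$ the \LRU{} rule is drawn and $a$ is evicted. In that case the next request for $a$ misses and sets its counter to $1$, so all its later requests miss too. Thus \LeCaR{} has at most $n/2$ hits in expectation, and
\[
\mathcal R_T^{\LeCaR}\geq\mathbb E\bigl[M_T^{\LeCaR}\bigr]-M_T^{\LFU}\geq n/2 .
\]

\noindent\textbf{Proof of Claim~\ref{claim}.}
Suppose that $x$ stays in the cache during the next $C$ requests, which are for $C$ distinct other items. Once requested, each of these items is more recent than $x$ and has a counter at least as large, so neither rule can select it. By (P1), $S_{t+C}$ then contains all of them as well as $x$, which exceeds the capacity. Hence the next request for $x$ misses. This sets its counter to $1$ again, and the claim follows by induction.
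\end{proof}

This completes the proof of the linear-regret theorem of~\cite{bz}. The bound holds even if $\eta$, $d$ and $k$ are tuned to the horizon $T$. To obtain a larger constant, we give a lead to $C-1$ items and erase it with a scan.

\begin{theorem}\label{thm:rate}
Let $C\geq2$, $m=3(C+\lceil\log_2T\rceil)$ and $N\geq C+m+2$. For all $\eta$, $d$ and $k$,
\[
\mathcal R_T^{\LeCaR}\geq\frac{C-1}{C+1}\,T-2C-m .
\]
\end{theorem}

\begin{proof}
Let $A$ be a list of $C-1$ distinct items, and let $z_0,\dots,z_m,b,c$ be further distinct items, with $S_0\subseteq A\cup\{z_0\}$. Request
\[
A,\ A,\ z_0,\dots,z_m,\ (A,b,c),\ (A,b,c),\ \dots
\]
The prefix ending with $z_m$ has length $L=2C+m-1$, and \LFU{} and \LeCaR{} miss the same requests in it. This settles the case $T\leq L$, where the stated bound is negative. Assume $T>L$ and count hits after step $L$.

Whenever \LFU{} evicts, its cache holds an item outside $A$, and that item has been requested less often than every item of $A$. So \LFU{} never evicts from $A$, and has at least $\frac{C-1}{C+1}(T-L)$ hits.

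For \LeCaR{}, the requests $z_1,\dots,z_m$ cause $m$ evictions. By (P2), the number $X$ of \LRU{} draws among them is binomial with parameters $m$ and $1/2$. Each such draw evicts an item of $A$ if any is left. If $X\geq C-1$, the whole first round $(A,b,c)$ therefore misses, and by Claim~\ref{claim} so does every later request. Markov's inequality and $(3/4)^3<1/2$ give
\[
\Pr(X<C-1)\leq 2^{C}\,\mathbb E\bigl[2^{-X}\bigr]=2^C\bigl(\tfrac34\bigr)^m\leq\tfrac1T .
\]
So \LeCaR{} has at most one hit in expectation, and its regret is at least $\frac{C-1}{C+1}T-L-1$.
\end{proof}

\noindent\textbf{Scope of the argument.}
Both proofs are unchanged if the benchmark \LFU{} counts all past requests or breaks ties differently. They do use the facts that \LeCaR{} deletes counters on eviction and breaks ties by recency, both of which are part of its definition in~\cite{bz}. On our traces \LeCaR{} loses to \LFU{}, which is what the regret bound requires. The trace of~\cite{bz} has a further feature, outside the statement of the theorem and not reproduced here: \LeCaR{} also loses to \LRU{} on it.

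\section{Conclusion}
\label{s:conclusion}

The linear regret of \LeCaR{} follows from one coin flip and the fact that $C+1$ items do not fit in the cache. No other way of updating the weights can remove it, because the proof of Theorem~\ref{thm:main} allows arbitrary choices between the two rules after the first eviction. The cause is the loss of a counter that the benchmark retains. This supports the remedy proposed in~\cite{bz}, which simulates \LRU{} and \LFU{} on separate virtual caches.

\begin{thebibliography}{9}

\bibitem{bz}
Y.~Ben Mazziane and X.~Zou.
No-regret mixing of LRU and LFU with optimal switching cost.
arXiv:2609.07566, 2026.

\bibitem{paschos}
G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis.
Learning to cache with no regrets.
In \emph{IEEE INFOCOM}, 2019. arXiv:1904.09849.

\bibitem{pr}
R.~Pemantle and J.~S. Rosenthal.
Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$.
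\emph{Stochastic Processes and their Applications}, 82(1):143--155, 1999.

\bibitem{rodriguez}
L.~V. Rodriguez, F.~Yusuf, S.~Lyons, E.~Paz, R.~Rangaswami, J.~Liu, M.~Zhao, and G.~Narasimhan.
Learning cache replacement with CACHEUS.
In \emph{USENIX FAST}, 2021.

\bibitem{st}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208, 1985.

\bibitem{vietri}
G.~Vietri, L.~V. Rodriguez, W.~A. Martinez, S.~Lyons, J.~Liu, R.~Rangaswami, M.~Zhao, and G.~Narasimhan.
Driving cache replacement with ML-based LeCaR.
In \emph{USENIX HotStorage}, 2018.

\bibitem{yusuf}
F.~B. Yusuf, V.~Stebliankin, G.~Vietri, and G.~Narasimhan.
Cache replacement as a MAB with delayed feedback and decaying costs.
arXiv:2009.11330, 2020.

\end{thebibliography}

\end{document}
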